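# STEEPEST DESCENT IS ASYMPTOTICALLY MINIMAX AMONG DETERMINISTIC METHODS FOR BOUNDED COMPLETELY ACCRETIVE PERTURBATIONS OF THE IDENTITY

Claude

*Autonomous unpublished manuscript*

We consider the equation $x+Bx=0$ in $L_p[0,1]$, $1\le p<\infty$, where $B$ is everywhere defined and completely accretive, with $|Bx|\le1$ a.e. Solving it by a deterministic method with $n$ evaluations is shown to be at least as hard as estimating the bias of a coin from $n$ tosses. The least worst-case error is $(\gamma_p+o(1))/\sqrt n$, where $\gamma_p$ is the $L_p$ norm of a standard normal variable, and steepest descent attains it. We also construct one strongly accretive operator on which generalized steepest descent, started at $0$, has squared error at least $1/(3(n+1))$ at every step $n$, for all $p\ge2$ and all parameters.

**Key Words and Phrases:** Completely Accretive Operator; Generalized Steepest Descent Approximation; Lower Error Bound; Minimax Estimation.

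## 1. INTRODUCTION

Let $X$ be a real Banach space with normalized duality mapping $J$. An operator $B$ in $X$ is *accretive* if any $x,y$ in its domain admit $j\in J(x-y)$ with $\langle Bx-By,j\rangle\ge0$. Then $A=I+B$ is strongly accretive and has at most one zero $x^*$. The generalized steepest descent approximation to $x^*$ is

$$\text{(GSDA)}\qquad y_n=x_n-d_nAx_n,\qquad x_{n+1}=x_n-c_nAy_n,\qquad n\ge0 .$$

The choice $d_n=0$ gives steepest descent. Extending work of Xu and Roach [11], Zhou and Guo [12] studied the convergence of (GSDA). For strongly accretive operators their error estimate reads as follows.

***Theorem* ZG** — *Let $X$ be uniformly smooth, and let $A$ be strongly accretive, defined and bounded on a ball about its zero $x^*$. Let $x_0$ lie in this ball. If $c_n,d_n\ge0$ are sufficiently small and tend to $0$, and $\sum c_n=\infty$, then $\|x_n-x^*\|^2\le \mathrm{const}\cdot\theta_n$ for a recursively defined sequence $\theta_n\to0$.*

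How small can $\theta_n$ be made by the second step of (GSDA), or by a different method? Steepest descent achieves the error $O(n^{-1/2})$ in Hilbert space (Bruck [3]) and in $L_p$, $p\ge2$ (Chidume [4]). In Hilbert space this order is optimal, by the classical example of Nemirovsky and Yudin [9], in which $B$ is the subdifferential of $\max_{i\le2n}x_i$.

That example does not settle the case $p>2$. It remains accretive in $\ell_p$, but its zero has norm only $(2n)^{1/p-1}$. One can place it on a Hilbert subspace of $L_p$, but its domain then contains no ball, as Theorem ZG requires.

The closest lower bound we know is due to Arkhipov and Kolmogorov [1]. They obtain the order $n^{-1/2}$ in the maximum norm for greedy tree packing. That process is a Frank–Wolfe iteration [7], and can be read as steepest descent with $c_n=1/(n+1)$; their bound concerns this one iteration. Diakonikolas, Guzmán and Martínez-Rubio [5] treat all methods, but for a different problem, the residual of nonexpansive maps of $\ell_p^d$ at high accuracy.

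We prove a lower bound for all deterministic methods and everywhere defined operators. For bounded completely accretive operators it gives the exact asymptotic constant in every $L_p$, $1\le p<\infty$. In our examples each point of $[0,1]$ carries a coin, and $-x^*$ is its bias. The main step is to show that every evaluation can be answered with one more toss at each point.

We need some definitions and two lemmas. Write $L_p=L_p[0,1]$, and let $\mu$ be Lebesgue measure. Following Bénilan and Crandall [2], an operator $B$ on $L_p$ with $|Bx|\le1$ a.e. is *completely accretive* if

$$\int (Bx-By)\,\psi(x-y)\ge0 \tag{1}$$

for all $x,y$ and all bounded continuous nondecreasing $\psi$ with $\psi(0)=0$. By truncation, (1) extends to unbounded $\psi$ whenever $\psi(x-y)$ is integrable. We use two classes of operators $B:L_p\to L_p$ for which $I+B$ has a zero:

- $\mathcal A_p$: $B$ is accretive and $\|Bx\|_p\le1$ for all $x$;
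- $\mathcal C_p$: $B$ is completely accretive and $|Bx|\le1$ a.e. for all $x$.

Taking $\psi(t)=|t|^{p-2}t$ shows that $\mathcal C_p\subset\mathcal A_p$ for $p\ge2$.

A *deterministic method with $n$ evaluations* chooses $x_0,\dots,x_{n-1}\in L_p$ and then an output $\hat x\in L_p$. Each choice is an arbitrary function of the values of $B$ at the preceding points. For either class $\mathcal B$ put

$$\mathcal E_n(\mathcal B)=\inf_{\text{methods}}\ \sup_{B\in\mathcal B}\|\hat x-x^*\|_p .$$

The first lemma supplies our operators. Its set $P$ is analogous to a base polyhedron intersected with a cube [6], and (2) below is the criterion of Bénilan and Crandall [2].

***Lemma* 1.1** — *Let $K\subset L_\infty$ be a convex cone which contains all constants and is closed under maxima and minima. Let $|z|\le1$, and put*

$$P=\Big\{g\in L_\infty:\ |g|\le1,\ \int(g-z)v\le0\ \text{ for all }v\in K\Big\}.$$

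*For $y\in L_1$ let $G(y)$ be the set of maximizers of $\int gy$ over $P$.*

(a) *$G(y)$ is nonempty, and every selection of $G$ is completely accretive.*

(b) *For $\lambda>0$ there is exactly one $g=G_\lambda(y)$ with $g\in G(y-\lambda g)$. The map $G_\lambda$ is completely accretive and $(2/\lambda)$-Lipschitz in every $L_p$, $1\le p\le\infty$.*

PROOF: (a) The set $P$ is convex and weak\* compact, and contains $z$. So $G(y)$ is nonempty. The functional

$$f(y)=\inf_{v\in K}\Big(\|y-v\|_1+\int zv\Big)$$

is sublinear, and $\int zy\le f(y)\le\|y\|_1$. The linear functionals below $f$ are exactly the members of $P$. By the Hahn–Banach theorem, $f(y)=\max_{g\in P}\int gy$.

Fix $a\in\mathbb R$ and $\delta>0$, and let $T(t)=\min\{(t-a)^+,\delta\}$. For $v,v'\in K$, the functions

$$v-T(v-v')=\max\{v-\delta,\min\{v,v'+a\}\},\qquad v'+T(v-v')=\min\{v'+\delta,\max\{v',v-a\}\}$$

belong to $K$ and have sum $v+v'$. Put $u=y-v$ and $u'=y'-v'$. At each point, $T(y-y')-T(v-v')=t(u-u')$ for some $t\in[0,1]$, and

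$$|u-t(u-u')|+|u'+t(u-u')|\le|u|+|u'|.$$

Integrating and taking the infimum over $v,v'$ gives

$$f(y-T(y-y'))+f(y'+T(y-y'))\le f(y)+f(y'). \tag{2}$$

If $g\in G(y)$ and $g'\in G(y')$, the left side is at least $f(y)+f(y')-\int(g-g')T(y-y')$. So the last integral is nonnegative. Dividing by $\delta$ and letting $\delta\to0$, we get $\int_{\{y-y'>a\}}(g-g')\ge0$. By symmetry, $\int_{\{y-y'<a\}}(g-g')\le0$. Integration over the level sets of $\psi^+$ and $\psi^-$ now gives

$$\int(g-g')\,\psi(y-y')\ge0 .$$

(b) The relation $g\in G(y-\lambda g)$ characterizes the unique minimizer of $\frac\lambda2\int g^2-\int gy$ over $P$. Put $u=y-y'$ and $w=G_\lambda y-G_\lambda y'$. We have $w\psi(u)\ge w\psi(u-\lambda w)$ pointwise, and $\int w\psi(u-\lambda w)\ge0$ by the last display. This proves (1).

For an even convex $C^1$ function $F$ we have $F(u)\ge F(u-\lambda w)+\lambda wF'(u-\lambda w)$. Taking $F=|t|^p$ gives $\|u-\lambda w\|_p\le\|u\|_p$ for $1<p<\infty$. For $p=1$ use $F=\sqrt{t^2+\eta}$ with $\eta\to0$, and for $p=\infty$ let $p\to\infty$. Thus $\lambda\|w\|_p\le2\|u\|_p$. □

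A *prior* is a probability measure $\pi$ on $(-1,1)$. In the *coin model*, $\xi$ has law $\pi$ and, given $\xi$, the tosses $\varepsilon_1,\varepsilon_2,\dots\in\{-1,1\}$ are independent with mean $\xi$. The outcome $1$ is a head. A *loss* is an even convex function $\Phi:\mathbb R\to[0,\infty)$. The Bayes risk is

$$R_n(\pi,\Phi)=\inf_D\ \mathbb E\,\Phi\big(D(\varepsilon_1,\dots,\varepsilon_n)-\xi\big).$$

Let $N$ be a standard normal variable and $\gamma_p=(\mathbb E|N|^p)^{1/p}$. The next facts are classical. The case $b=\sqrt n$ of (a) is due to Hodges and Lehmann [8], and (b) is Le Cam's two-point argument.

***Lemma* 1.2** — *Let $\pi_b$ be the prior under which $(1+\xi)/2$ has the law $\mathrm{Beta}(b/2,b/2)$.*

(a) *$R_n(\pi_2,t^2)=\dfrac2{3(n+2)}$ for $n\ge0$, and $R_n(\pi_{\sqrt n},t^2)=\dfrac1{(1+\sqrt n)^2}$ for $n\ge1$.*

(b) *For $p\ge2$ and $n\ge1$, some prior has $R_n(\pi,|t|^p)^{1/p}\ge\frac14\min\{1,\sqrt{p/n}\}$.*

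(c) *For every loss of polynomial growth, $\liminf_n\sup_\pi R_n(\pi,\Phi(\sqrt n\,\cdot))\ge\mathbb E\Phi(N)$.*

PROOF: (a) Under $\pi_b$ the posterior mean is $\sum_{i\le n}\varepsilon_i/(n+b)$. Given $\xi$, its mean squared error is $(n(1-\xi^2)+b^2\xi^2)/(n+b)^2$. Both formulas follow, since $\mathbb E\xi^2=1/3$ for $b=2$.

(b) Let $\xi=\pm a$ with equal probabilities, where $a^2=\min\{p,n\}/(2n)$. Let $Q_\pm$ be the corresponding laws of $n$ tosses. By convexity and the Cauchy–Schwarz inequality,

$$R_n\ge a^p\sum\min\{Q_+,Q_-\}\ge\tfrac12a^p\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\tfrac12a^p(1-a^2)^n\ge\tfrac12(a/2)^p .$$

The last step uses $1-t\ge4^{-t}$ on $[0,\frac12]$. Now take $p$th roots.

(c) We may assume that $\Phi$ is nonconstant, so $\Phi(t)\to\infty$ as $|t|\to\infty$. Under $\pi_b$ the posterior is a rescaled Beta law. Centred at its mean and dilated by $\sqrt n$, it converges weakly, almost surely, to the law of $\sqrt{1-\xi^2}\,N$.

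If $W_n$ converges weakly to a symmetric variable $W$, then $\liminf_n\inf_c\mathbb E\Phi(W_n-c)\ge\mathbb E\Phi(W)$. Indeed, the expectations tend to infinity along any subsequence with $|c_n|\to\infty$. Along a subsequence with $c_n\to c$, their lower limit is at least $\mathbb E\Phi(W-c)\ge\mathbb E\Phi(W)$.

By Fatou's lemma, the lower limit in (c) is therefore at least $\mathbb E\Phi(\sqrt{1-\xi^2}\,N)$, where $\xi\sim\pi_b$ is independent of $N$. Let $b\to\infty$. □

## 2. MAIN RESULTS

***Theorem* 2.1** — *Let $1\le p<\infty$, $n\ge1$ and $\eta>0$. Let $\pi$ be a prior and $\Phi$ a loss. For every deterministic method with $n$ evaluations there is a Lipschitz operator $B\in\mathcal C_p$ such that*

$$\int\Phi(\hat x-x^*)\ \ge\ R_n(\pi,\Phi)-\eta .$$

PROOF: STEP 1: STAGES AND TOWERS. Let $m(k,s)$ be the probability, in the coin model, of a given string of $k$ tosses with $s$ heads. The next toss is then a head with probability

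$$r(k,s)=m(k+1,s+1)/m(k,s)\in(0,1).$$

With $r=r(k,s)$, $r_-=r(k+1,s)$ and $r_+=r(k+1,s+1)$, we have

$$r(1-r_+)=(1-r)r_-,\qquad r_-\le r_+ . \tag{3}$$

Both sides of the identity equal $m(k+2,s+1)/m(k,s)$. The inequality is the Cauchy–Schwarz inequality $m(k+2,s+1)^2\le m(k+2,s)\,m(k+2,s+2)$.

A *stage of order $k$* is a countable partition $\Pi$ of $[0,1]$, modulo null sets, into cells of positive measure. It carries labels $s(\alpha)\in\{0,\dots,k\}$ and a set of arrows $\alpha\to\beta$ between cells, each with $s(\alpha)=s(\beta)+1$. Put $z_\Pi=2r(k,s(\alpha))-1$ on $\alpha$, and

$$K_\Pi=\{v\text{ bounded and }\Pi\text{-measurable}:\ v(\alpha)\le v(\beta)\text{ whenever }\alpha\to\beta\}.$$

By (3), $-z_\Pi\in K_\Pi$. Two moves produce new stages.

*Refinement.* Divide each cell into countably many pieces, which inherit its label. For each arrow $\alpha\to\beta$, draw arrows from all pieces of $\alpha$ to all pieces of $\beta$. The order is unchanged.

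*Toss.* Divide each cell $\alpha$ into $\alpha^+$ and $\alpha^-$, with $\mu(\alpha^+)=r(k,s(\alpha))\mu(\alpha)$. Give them the labels $s(\alpha)+1$ and $s(\alpha)$. Draw the arrows $\alpha^+\to\alpha^-$. For each old arrow $\alpha\to\beta$, draw $\alpha^+\to\beta^+$ and $\alpha^-\to\beta^-$. The order increases by one. The *outcome* of the toss is the function $\varepsilon$ equal to $\pm1$ on $\alpha^\pm$.

A *tower* is a sequence of stages which starts from the trivial stage of order $0$, proceeds by these moves, and contains infinitely many tosses. Along a tower the cones $K_\Pi$ increase, and by (3) the functions $z_\Pi$ form a bounded martingale. Put

$$K=\bigcup K_\Pi,\qquad z=\lim z_\Pi ,$$

and define $P$, $G$, $G_\lambda$ by Lemma 1.1. Since each $-z_\Pi$ lies in $K$, every $g\in P$ satisfies $\int(g-z)(-z)\le0$. Hence

$$z\in G(-cz)\quad\text{for all }c\ge0. \tag{4}$$

Whatever refinements are made, each toss divides every cell in the ratio prescribed by the coin model. So at a stage of order $n$ the label is distributed as the number of heads in $n$ tosses. On a cell with label $s$, the later outcomes have the joint law of the later tosses given $s$ heads. In the coin model the posterior means converge almost surely to $\xi$. Thus $z$ has, on this cell, the posterior law of $\xi$. It follows that

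$$\int\Phi(y+z)\ge R_n(\pi,\Phi)\quad\text{if }y\text{ is measurable at a stage of order }n. \tag{5}$$

STEP 2: BALANCED PAIRS. Call $(\sigma,\tau)$ *balanced* at $\Pi$ if $\sigma,\tau$ are $\Pi$-measurable with values in $[0,1]$, $\sigma\tau=0$, and

$$\int[\sigma(1-z_\Pi)-\tau(1+z_\Pi)]\,v\le0\quad\text{for all }v\in K_\Pi . \tag{6}$$

Let $(\sigma,\tau)$ be such a pair. We make three claims.

(i) *If $\Pi'$ is a refinement of $\Pi$, any $\Pi'$-measurable $[0,1]$-valued pair $(\sigma',\tau')$ with conditional expectations $(\sigma,\tau)$ on $\Pi$ is balanced at $\Pi'$.*

Clearly $\sigma'\tau'=0$. Given $v\in K_{\Pi'}$, let $u(\alpha)$ be the mean of $v$ over $\alpha$ with weight $\sigma'+\tau'$, or the ordinary mean if this weight vanishes on $\alpha$. If $\alpha\to\beta$, then $\sup_\alpha v\le\inf_\beta v$, so $u\in K_\Pi$. The integral (6) for $(\sigma',\tau',v)$ equals that for $(\sigma,\tau,u)$, which proves (i).

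(ii) *If $\Pi'$ arises from $\Pi$ by a toss, then $(\sigma,\tau)$ is balanced at $\Pi'$.*

Let $v\in K_{\Pi'}$. On a cell $\alpha$ of $\Pi$, (3) gives

$$\int_\alpha(1-z_{\Pi'})v=\mu(\alpha)(1-z_\Pi(\alpha))\,[r_-v(\alpha^+)+(1-r_-)v(\alpha^-)],$$

$$\int_\alpha(1+z_{\Pi'})v=\mu(\alpha)(1+z_\Pi(\alpha))\,[r_+v(\alpha^+)+(1-r_+)v(\alpha^-)].$$

Put $t_\alpha=r_-$ if $\sigma(\alpha)>0$, and $t_\alpha=r_+$ otherwise. Let $u(\alpha)=t_\alpha v(\alpha^+)+(1-t_\alpha)v(\alpha^-)$. Since $\sigma\tau=0$, the integral (6) for $v$ at $\Pi'$ equals that for $u$ at $\Pi$.

If $\alpha\to\beta$, then $t_\alpha\ge r(k+1,s(\alpha))=r(k+1,s(\beta)+1)\ge t_\beta$, where $k$ is the order of $\Pi$. As $v(\alpha^+)\le v(\alpha^-)$, we obtain

$$u(\alpha)\le t_\beta v(\alpha^+)+(1-t_\beta)v(\alpha^-)\le u(\beta).$$

So $u\in K_\Pi$, which proves (ii).

(iii) *If this toss has outcome $\varepsilon$, and $0\le\kappa\le1$ is $\Pi$-measurable, then $(\kappa1_{\{\varepsilon=1\}},\kappa1_{\{\varepsilon=-1\}})$ is balanced at $\Pi'$.*

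Indeed, by (3) the cell $\alpha$ contributes $2\kappa(\alpha)\mu(\alpha)\,r(1-r_+)\,[v(\alpha^+)-v(\alpha^-)]\le0$ to the integral.

By (i) and (ii), a balanced pair stays balanced at all later stages. Since $z_{\Pi'}$ is the conditional expectation of $z$ on $\Pi'$, such a pair satisfies

$$\int[\sigma(1-z)-\tau(1+z)]\,v\le0\quad\text{for all }v\in K, \tag{7}$$

however the tower is continued.

STEP 3: ONE TOSS ANSWERS ONE EVALUATION. Suppose a tower has been built up to $\Pi$, and let $y\in L_1$ be $\Pi$-measurable. We show the following.

(∗) *After one toss there is a function $g$, measurable at the new stage, which belongs to $G(y)$ for every continuation of the tower. If a suitable refinement precedes the toss, $g$ can be taken with values $\pm1$.*

Let $P_\Pi$ be the set of $\Pi$-measurable $h$ with $|h|\le1$ and $\int(h-z_\Pi)v\le0$ for all $v\in K_\Pi$. It is nonempty and weak\* compact. Choose $h\in P_\Pi$ maximizing $\int hy$. For any continuation, conditional expectation on $\Pi$ maps $P$ into $P_\Pi$. It therefore suffices to find $g\in P$ whose conditional expectation is $h$.

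The pair

$$\sigma=\frac{(h-z_\Pi)^+}{1-z_\Pi},\qquad \tau=\frac{(h-z_\Pi)^-}{1+z_\Pi}$$

is balanced. Put $\kappa=1-\sigma-\tau$, make a toss with outcome $\varepsilon$, and define

$$g=\sigma-\tau+\kappa\varepsilon .$$

Then $|g|\le1$, and the conditional expectation of $g$ is $\sigma-\tau+\kappa z_\Pi=h$. Moreover,

$$g-z=[\sigma(1-z)-\tau(1+z)]+[\kappa1_{\{\varepsilon=1\}}(1-z)-\kappa1_{\{\varepsilon=-1\}}(1+z)].$$

By (iii) and (7), $g\in P$.

For the second assertion, first cut from each cell a piece of relative measure $\sigma+\tau$. Let $\sigma'$ and $\tau'$ be the indicators of the pieces lying in $\{\sigma>0\}$ and $\{\tau>0\}$, respectively. This pair is balanced by (i). Used in place of $(\sigma,\tau)$, it gives $g\in P$ with values $\pm1$ and conditional expectation $h$ on $\Pi$.

STEP 4: THE OPERATOR. We build the tower while the method runs, in the manner of the resisting oracles of [9]. A chosen point need not be countably valued, so we also build a small translation which absorbs rounding errors.

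Fix $0<\delta<1$, and put $\delta_k=8^{-k}\delta$ and $q_0=0$. When the method chooses $x_k$, $0\le k<n$, put

$$y_k=\delta_k\lfloor (x_k+q_k)/\delta_k\rfloor .$$

Refine the current stage so that $y_k$ is measurable. By (∗), another refinement and one toss yield $g_k\in G(y_k)$ with values $\pm1$. Give the method the answer $g_k$, and put

$$q_{k+1}=y_k+\delta_kg_k-x_k .$$

After $n$ answers the method outputs $\hat x$. Let $\bar x$ be its truncation to $[-1,1]$, and refine once more so that $y=\delta\lfloor\bar x/\delta\rfloor$ is measurable. This stage has order $n$. Complete the tower by tosses, and define

$$Bx=G_\lambda(x+q),\qquad q=q_n,\quad\lambda=\delta_n .$$

By Lemma 1.1, $B$ is Lipschitz and completely accretive, and $|Bx|\le1$.

We check that $B$ gives the announced answers. Since $|q_{k+1}-q_k|\le2\delta_k$, we have $|q|\le3\delta$ and $|q-q_{k+1}|\le\frac27\delta_k$. Also $\delta_k-\lambda\ge\frac78\delta_k$. Hence

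$$w_k:=x_k+q-\lambda g_k-y_k=(\delta_k-\lambda)g_k+(q-q_{k+1})$$

has the sign of $g_k$ almost everywhere. So $g_k$ maximizes $\int gw_k$ over all $|g|\le1$. It also maximizes $\int gy_k$ over $P$. Thus $g_k\in G(x_k+q-\lambda g_k)$, which says that $Bx_k=g_k$.

Finally, let $g^*=G_{1+\lambda}(q)$. Then $g^*\in G(-g^*+q-\lambda g^*)$, so $x^*=-g^*$ is a zero of $I+B$, and $B\in\mathcal C_p$. By (4), $z=G_{1+\lambda}(0)$. Lemma 1.1(b) gives $|x^*+z|\le6\delta$, whence

$$|(\bar x-x^*)-(y+z)|\le7\delta .$$

Since $|x^*|\le1$, we have $\Phi(\hat x-x^*)\ge\Phi(\bar x-x^*)$. For small $\delta$, the theorem follows from (5) and the uniform continuity of $\Phi$ on $[-3,3]$. □

The matching upper bounds come from steepest descent with a rescaled last iterate. For $b\ge0$ consider

$$(\mathrm{SD}_b)\qquad x_0=0,\qquad x_{k+1}=x_k-\frac{Ax_k}{k+b+2},\qquad \hat x=\frac{n+b+1}{n+b}\,x_n .$$

***Theorem* 2.2** — *For deterministic methods with $n\ge1$ evaluations the following hold.*

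(a) *If $1\le p<\infty$ and $\Phi$ is a loss of polynomial growth, then*

$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{B\in\mathcal C_p}\int\Phi\big(\sqrt n(\hat x-x^*)\big)=\mathbb E\,\Phi(N),$$

*and $(\mathrm{SD}_0)$ attains this limit. In particular, $\sqrt n\,\mathcal E_n(\mathcal C_p)\to\gamma_p$.*

(b) *$\mathcal E_n(\mathcal C_2)=\mathcal E_n(\mathcal A_2)=1/(1+\sqrt n)$, and $(\mathrm{SD}_{\sqrt n})$ attains this value.*

(c) *If $2\le p<\infty$, then*

$$\tfrac14\min\{1,\sqrt{p/n}\}\le\mathcal E_n(\mathcal C_p)\le\mathcal E_n(\mathcal A_p)\le\min\{1,\sqrt{(p-1)/n}\}.$$

PROOF: LOWER BOUNDS. All three follow from Theorem 2.1 and Lemma 1.2.

UPPER BOUNDS. Put $g_k=Bx_k$ and $g^*=Bx^*=-x^*$. By induction, $x_k=-(g_0+\dots+g_{k-1})/(k+b+1)$. Define

$$e_k=(k+b+1)(x_k-x^*),\qquad u_k=(k+b)g^*-\sum_{i<k}g_i .$$

Then

$$u_k=e_k-g^*,\qquad u_{k+1}=e_k-g_k,\qquad \hat x-x^*=\frac{u_n}{n+b}. \tag{8}$$

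For (b), accretivity and (8) give $\|u_{k+1}\|_2^2\le\|u_k\|_2^2+1-\|g^*\|_2^2$. Hence

$$\|u_n\|_2^2\le b^2\|g^*\|_2^2+n(1-\|g^*\|_2^2).$$

For $b=\sqrt n$ the right side equals $n$, and (b) follows.

Now let $b=0$. In $L_p$, $p\ge2$, we have (see [10])

$$0\le\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle\le(p-1)\|y\|^2 .$$

Apply the right inequality to $e_k-g_k$ and the left one to $e_k-g^*$. Since $\langle g_k-g^*,Je_k\rangle\ge0$, we get $\|u_{k+1}\|_p^2\le\|u_k\|_p^2+p-1$. Thus

$$\|u_k\|_p^2\le(p-1)k. \tag{9}$$

The output $0$ has error at most $1$, so (c) follows.

For (a) we use Lindeberg's replacement method. Let $B\in\mathcal C_p$. All the $x_k$ and $x^*$ are bounded functions, so by (1) the estimate (9) holds for every exponent in $[2,\infty)$. Fix $\eta>0$ and put

$$F_k(t)=\mathbb E\,\Phi\big(t+\sqrt{1+\eta-k/n}\,N\big),\qquad0\le k\le n .$$

These functions are smooth, even and convex, and $F_k(t)=\mathbb EF_{k+1}(t+N/\sqrt n)$. Also $|F_k'''(t)|\le C(1+|t|^l)$ for some $l\ge2$. Here and below, constants depend only on $\Phi$ and $\eta$.

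Write $F=F_{k+1}$ and $t=e_k/\sqrt n$. Since $g_k^2\le1\le\mathbb E(N-g^*)^2$ and $F''\ge0$, Taylor's formula and (8) give, pointwise,

$$F_{k+1}\Big(\frac{u_{k+1}}{\sqrt n}\Big)\le F(t)-\frac{g_kF'(t)}{\sqrt n}+\frac{F''(t)}{2n}+\frac{C(1+|t|^l)}{n^{3/2}},$$

$$F_{k}\Big(\frac{u_{k}}{\sqrt n}\Big)\ge F(t)-\frac{g^*F'(t)}{\sqrt n}+\frac{F''(t)}{2n}-\frac{C(1+|t|^l)}{n^{3/2}}.$$

By (1), $\int(g_k-g^*)F'(t)\ge0$, and by (9), $\int|t|^l\le C$. Subtract the two inequalities, integrate, and sum over $k$. Since $\Phi\le F_n$ and $u_0=0$,

$$\int\Phi(u_n/\sqrt n)\le\mathbb E\,\Phi(\sqrt{1+\eta}\,N)+C/\sqrt n .$$

Let $n\to\infty$ and then $\eta\to0$. □

In Theorem 2.1 the operator depends on the method and on $n$. Against (GSDA), one operator serves for all parameters and all $n$.

***Theorem* 2.3** — *There is an operator $B$ on $L_1$ whose restriction to each $L_p$, $2\le p<\infty$, belongs to $\mathcal C_p$, with the following property. For $A=I+B$, $x_0=0$ and arbitrary real sequences $\{c_n\}$, $\{d_n\}$, the scheme* (GSDA) *satisfies*

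$$\|x_n-x^*\|_p^2\ \ge\ \frac1{3(n+1)}\qquad\text{for all }n\ge0\text{ and }2\le p<\infty .$$

PROOF: Take the prior $\pi_2$ and a tower consisting of tosses only. Let $V_k$ be the space of functions measurable at the stage of order $k$. By (5) and Lemma 1.2(a),

$$\|y+z\|_2^2\ge\frac2{3(k+2)}\qquad\text{for all }y\in V_k. \tag{10}$$

In particular, $-z$ lies in no $V_k$.

If $y$ lies in some $V_k$, take the least such $k$ and use (∗) to choose $By\in G(y)\cap V_{k+1}$. Put $B(-z)=z$, as (4) permits. At every other point choose any $By\in G(y)$. By Lemma 1.1(a), $B$ is completely accretive, and $x^*=-z$ is the zero of $A$.

Since $A(V_k)\subset V_{k+1}$, induction gives $x_n\in V_{2n}$ and $y_n\in V_{2n+1}$. Now apply (10) and $\|\cdot\|_p\ge\|\cdot\|_2$. □

*Remark* 1: The operator $A$ of Theorem 2.3 is strongly accretive, everywhere defined and bounded on bounded sets. So Theorem ZG applies to it, and no choice of parameters makes $\theta_n=o(1/n)$ there. This covers adaptive and random parameters, because the inequality holds for every realized sequence.

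*Remark* 2: For $p\ge2$, Stirling's inequality gives

$$\gamma_p^p\ge\sqrt{2/e}\,\big((p+1)/e\big)^{p/2}\ge\big((p-1)/e\big)^{p/2}.$$

Together with Theorem 2.2 this yields

$$\gamma_p\le\liminf_n\sqrt n\,\mathcal E_n(\mathcal A_p)\le\limsup_n\sqrt n\,\mathcal E_n(\mathcal A_p)\le\sqrt{p-1}\le\sqrt e\,\gamma_p .$$

Thus on the larger class $\mathcal A_p$ no deterministic method improves asymptotically on steepest descent by more than the factor $\sqrt e$. We have not determined the exact constant for $\mathcal A_p$ when $p>2$.

*Remark* 3: Theorems 2.1 and 2.2 make no claim about general randomized methods. The Lipschitz constant in Theorem 2.1 is not bounded uniformly in $n$, and no continuity is claimed in Theorem 2.3.

## REFERENCES

1. P. Arkhipov and V. Kolmogorov, *Matroid base packings: improved dynamic matroid density and combinatorics of tree packings*, arXiv:2511.13205.
2. Ph. Bénilan and M. G. Crandall, Completely accretive operators, in *Semigroup Theory and Evolution Equations*, Lecture Notes in Pure and Appl. Math. **135**, Dekker, 1991, 41-75.
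3. R. E. Bruck, *Bull. Amer. Math. Soc.* **79** (1973), 1258-61.
4. C. E. Chidume, *J. Math. Anal. Appl.* **116** (1986), 531-37.
5. J. Diakonikolas, C. Guzmán and D. Martínez-Rubio, *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*, arXiv:2612.31196.
6. S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.
7. E. Harb, K. Quanrud and C. Chekuri, *Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing*, arXiv:2305.02987.
8. J. L. Hodges and E. L. Lehmann, *Ann. Math. Statist.* **21** (1950), 182-97.
9. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. H. K. Xu, *Nonlinear Anal.* **16** (1991), 1127-38.
11. Z. B. Xu and G. F. Roach, *J. Math. Anal. Appl.* **167** (1992), 340-54.
12. H. Y. Zhou and J. T. Guo, *Indian J. Pure Appl. Math.* **32** (2001), 277-84.
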